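\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
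\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\orho}{\overline{\varrho}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hkappa}{\widehat{\kappa}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hbpsi}{\widehat{\bpsi}}
\newcommand{\ou}{o_{\mathrm{u}}}
\newcommand{\Ou}{O_{\mathrm{u}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\stoch}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large Efficient drift estimation for a jump-type Heston model\\[2mm]
from discrete prices with unknown jumps}\\[4mm]
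Claude. Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62F12, 62M05, 60F15, 60G51, 91G70.}
\footnotetext{\textit{Key words and phrases\/}: jump-type Heston model, hidden volatility, efficient estimation, law of the iterated logarithm.}}

\begin{abstract}
We estimate the drift parameters of a Heston model with L\'evy jumps in the price, observing only the price on a grid. The mesh tends to zero and the time span to infinity, with no relation between them. The jumps may have any activity, and the Feller condition is not assumed. For the two drift parameters of the volatility we construct estimators that use no knowledge of the jump law or of the diffusion parameters, and that attain the efficiency bound for continuous observation with known jump law. Under the Feller condition they are asymptotically equivalent to the continuous time maximum likelihood estimator (MLE). The same holds for the rate of return if the jump law is known. If the jump part is an unknown square integrable martingale, the optimal variance for the rate of return increases by exactly the second moment of the L\'evy measure, and we attain it. On the Feller boundary we also find the exact almost sure rate of the MLE. Its constants change form when the correlation crosses $\pm1/2$.
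\end{abstract}

\section{Introduction}

The drift parameters of Cox--Ingersoll--Ross (CIR) and Heston models have explicit maximum likelihood estimators (MLE) when a whole trajectory is recorded. Financial data consist instead of prices on a grid, with hidden volatility and with jumps whose law is unknown. This paper determines how much accuracy is lost for these reasons in the jump-type Heston model
\begin{equation}\label{model}
 \begin{cases}
  \dd Y_t=\kappa(\theta-Y_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t,\\
  \dd S_t=\mu S_t\,\dd t+S_t\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr)+S_{t-}\,\dd L_t,
 \end{cases}\qquad t\in[0,\infty).
\end{equation}
Here $\theta,\kappa,\sigma\in(0,\infty)$, $\mu\in\RR$, $\varrho\in(-1,1)$, and $(W,B)$ is a planar standard Wiener process. The process $L$ is an independent L\'evy process with
\[
 \log\EE(\ee^{\ii vL_1})=\ii\gamma v+\int_{-1}^\infty\bigl(\ee^{\ii vz}-1-\ii vz\mathbf 1_{(-1,1]}(z)\bigr)\,m(\dd z),
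\]
where $\gamma\in\RR$ and $m$ is any L\'evy measure on $(-1,\infty)$. The parameter of interest is $\bpsi:=(\theta,\kappa,\mu)^\top$.

For continuous observations, the MLE of the CIR process was studied by Overbeck \cite{Ove} and by Ben Alaya and Kebaier \cite{BK1,BK2}. For the Heston model without jumps, see Barczy and Pap \cite{BP}, Benke and Pap \cite{BenP} and du Roy de Chaumaray \cite{RC}. Our starting point is the work of Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} on the model \eqref{model}. They assume that $(Y_t,S_t)_{t\in[0,T]}$ is observed, that $\sigma$, $\varrho$, $\gamma$ and $m$ are known, and that the Feller condition $\theta\kappa\ge\sigma^2/2$ holds. They note that $Y$, $\sigma$ and $\varrho$ can be read off a continuous record of $S$. For $\theta\kappa>\sigma^2/2$ they prove that the MLE $\hbpsi_T$ is strongly consistent and that $T^{1/2}(\hbpsi_T-\bpsi)$ has a normal limit, with an explicit covariance matrix $\bV$. For $\theta\kappa=\sigma^2/2$ they prove weak consistency and a mixed normal limit theorem, in which $\hmu_T$ has rate $T$.

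When the CIR process itself is sampled with a vanishing mesh, local asymptotic normality and efficient estimation are known with no relation between mesh and time span. See Ben Alaya et al.\ \cite{BKT}, Cheng et al.\ \cite{CHM} and, for local asymptotic normality in the whole range $\theta\kappa>\sigma^2/2$, Ning \cite{Ning}. For hidden volatility and continuous price paths, Genon-Catalot et al.\ \cite{GJL} estimated the parameters of the stationary law. Gloter \cite{Glo} obtained efficient drift estimators, provided that the volatility can be recovered precisely enough.

With price jumps, the closest works are those of Todorov and Tauchen \cite{TT}, who introduced the realized Laplace transform of volatility, and of Todorov et al.\ \cite{TTG}, who used it to fit parametric models. That approach treats the discretization error as negligible, which restricts both the jump activity and the growth of the time span. Jacod and Todorov \cite{JT} estimated integrated volatility efficiently under jumps of infinite variation, assuming that the small jumps are close to stable ones. Without such structure, Jacod and Reiss \cite{JR} showed that for jumps of activity $r\in(1,2)$ and mesh $\Delta$ the minimax error is of order $(\Delta/\log(1/\Delta))^{1-r/2}$. Thus, for an arbitrary $m$, one cannot simply insert a model-free estimator of $Y$ into the MLE.

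Our aim is to obtain the normal limit theorem of \cite{BBKP} from the prices $S_0,S_{\Delta_n},\dots,S_{n\Delta_n}$ alone, assuming only that
\begin{equation}\label{sampling}
 \Delta_n\to0,\qquad T_n:=n\Delta_n\to\infty .
\end{equation}
Theorem \ref{main} does this for all values of the parameters, including those that violate the Feller condition. The estimators of $\theta$ and $\kappa$ use none of $\sigma$, $\varrho$, $\gamma$, $m$, and they need no condition on the activity or on the moments of the jumps. If $\gamma$ and $m$ are known, the whole matrix $\bV$ is attained. If they are unknown, a normalization is needed, because $\mu$ and $\gamma$ enter the model only through their sum. As in Bates \cite{Bat}, we then take $L$ to be a square integrable martingale, and the asymptotic variance for $\mu$ increases by $\int z^2\,m(\dd z)$. Theorem \ref{efficiency} shows that both results are optimal, even among estimators that use a continuous record of $(Y,S)$.

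The main difficulty is that small jumps look like extra volatility. At mesh $\Delta_n$ the returns reveal $Y+c_n$ rather than $Y$, where the unknown constant $c_n$ may tend to zero arbitrarily slowly. We do not try to bound $c_n$. The identity $\dd\langle Y\rangle_t=\sigma^2Y_t\,\dd t$ is not invariant under shifts of $Y$, and we use it to estimate $c_n$ with an error of smaller order than $T_n^{-1/2}$.

Several tools are borrowed. Our statistics are variants of the realized Laplace transform \cite{TT,TTG}, with returns differenced as in \cite{JT}. Their bias is removed through their exact expectation, as in indirect inference \cite{GMR}. Stochastic integrals are approximated by the regularization of Russo and Vallois \cite{RV}, and the final weights are chosen as for optimal estimating functions \cite{GH}.

The sections are arranged as follows. Section \ref{Prel} collects properties of the model and of the MLE. Section \ref{Constr} constructs the estimators. Section \ref{Cons}, which does not depend on Section \ref{Constr}, treats the case $\theta\kappa=\sigma^2/2$. There the weak consistency in \cite{BBKP} is sharpened to a law of the iterated logarithm with exact constants (Theorem \ref{LIL}). Section \ref{Asym} contains the main theorem and the efficiency bound. The Appendices state the general results that we use.

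Our construction involves tuning sequences that tend to infinity sufficiently slowly. They depend only on $(\Delta_n)$, but they come from a diagonal argument and we give no formula for them. We do not treat microstructure noise, and we do not claim the rate $T$ for $\mu$ from discrete data.

\section{Preliminaries}\label{Prel}

Put
\[
 a:=\theta\kappa,\qquad \orho:=\sqrt{1-\varrho^2},\qquad U:=\varrho W+\orho B,\qquad U^\perp:=\orho W-\varrho B .
\]
Then $(U,U^\perp)$ is a planar standard Wiener process and $W=\varrho U+\orho U^\perp$. Let $(\cF_t)$ be the filtration generated by $Y_0$, $W$, $B$ and $L$. We write
\[
 I_t:=\int_0^tY_s\,\dd s,\qquad M_t(f,U):=\int_0^tf(Y_s)\sqrt{Y_s}\,\dd U_s,\qquad M_t:=M_t(1,U),
\]
and define $M_t(f,W)$ and $M_t(f,U^\perp)$ in the same way.

The stationary law of $Y$ is the Gamma law with shape $\alpha:=2a/\sigma^2$ and rate $\beta:=2\kappa/\sigma^2$. We denote its density by $\pi$. For every initial law and every Borel function $f$ that is $\pi$-integrable or nonnegative,
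\begin{equation}\label{ergodic}
 \frac1T\int_0^Tf(Y_t)\,\dd t\as\int_0^\infty f(y)\pi(y)\,\dd y\qquad\text{as }T\to\infty,
\end{equation}
see \cite[Theorem 2.2]{BBKP}; the nonnegative case follows by truncation. Let
\[
 \lambda:=\Bigl(\int_0^\infty\frac{\pi(y)}y\,\dd y\Bigr)^{-1}=\max\Bigl\{\theta-\frac{\sigma^2}{2\kappa},0\Bigr\},\qquad d:=\theta-\lambda>0,\qquad f_\infty(y):=\frac\lambda y,
\]
with $f_\infty\equiv0$ if $\lambda=0$. Our limit theorems are expressed through
\[
 \bXi_t:=\begin{bmatrix}M_t(f_\infty,U)\\ M_t(f_\infty,U^\perp)\\ M_t(f_\infty-1,U^\perp)\end{bmatrix},\qquad
 \bD:=\begin{bmatrix}\sigma\varrho/\kappa&\sigma\orho/\kappa&-\sigma\orho/\kappa\\0&0&\sigma\orho/d\\1&0&0\end{bmatrix}.
\]
By \eqref{ergodic} and Theorem \ref{mart}(i),
\begin{equation}\label{Xi}
 T^{-1}\langle\bXi\rangle_T\as\bLam:=\operatorname{diag}(\lambda,\lambda,d),\qquad T^{-1/2}\bXi_T\distr\cN_3(\bzero,\bLam).
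\end{equation}

By the explicit solution in \cite[Proposition 2.1]{BBKP},
\[
 X_t:=\log(S_t/S_0)=H_t+J_t,\qquad H_t:=M_t-\tfrac12I_t,
\]
where $\ee^{J_t-\mu t}$ is the Dol\'eans--Dade exponential of $L$. Hence $J$ is a L\'evy process without Gaussian part, independent of $(Y,H)$. Its L\'evy measure $m_J$ is the image of $m$ under $z\mapsto\log(1+z)$, and $\EE(\ee^{\ii vJ_t})=\ee^{t\Psi(v)}$ with
\begin{equation}\label{Psi}
 \Psi(v)=\ii\mu v+\Psi_0(v),\qquad
 \Psi_0(v):=\ii\gamma v+\int_{-1}^\infty\bigl((1+z)^{\ii v}-1-\ii vz\mathbf 1_{(-1,1]}(z)\bigr)\,m(\dd z).
\end{equation}
We denote the compensated jump measure of $J$ by $\widetilde\mu^J$. For $v\ge1$ put
\[
 b(v):=\frac{\Im\Psi(v)}v,\qquad c(v):=-\frac{2\Re\Psi(v)}{v^2}=\int\frac{2(1-\cos vx)}{v^2}\,m_J(\dd x).
\]
By dominated convergence, $c(v)\to0$ as $v\to\infty$. We shall use the filtered return process
\begin{equation}\label{Rv}
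 R^v_t:=b(v)t+M_t+Q^v_t,\qquad Q^v_t:=\int_0^t\!\!\int\frac{\sin vx}v\,\widetilde\mu^J(\dd s,\dd x).
\end{equation}
Since $\sin^2x\le2(1-\cos x)$, we have $\dd\langle Q^v\rangle_t\le c(v)\,\dd t$.

The process $(Y,H)$ is affine, see Duffie et al.\ \cite[Theorems 2.7 and 2.12]{DFS}. Thus, for $u\in\RR$ and $\Re\zeta\ge0$, the equation
\begin{equation}\label{Riccati}
 \chi'=\tfrac12(u^2+\ii u)-(\kappa-\ii\varrho\sigma u)\chi-\tfrac12\sigma^2\chi^2,\qquad\chi(0)=\zeta,
\end{equation}
has a solution on $[0,\infty)$ with $\Re\chi\ge0$, and
\begin{equation}\label{affine}
 \EE\bigl(\ee^{\ii u(H_{t+\tau}-H_t)-\zeta Y_{t+\tau}}\,\big|\,\cF_t\bigr)=\exp\Bigl\{-a\int_0^\tau\chi(s)\,\dd s-\chi(\tau)Y_t\Bigr\}.
\end{equation}
For stationary $Y$, the case $u=0$ gives
\begin{equation}\label{bivariate}
 \EE(\ee^{-sY_0-s'Y_\tau})=\bigl((1+s/\beta)(1+s'/\beta)-\ee^{-\kappa\tau}ss'/\beta^2\bigr)^{-\alpha},\qquad s,s'\ge0 .
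\end{equation}

The next lemma turns an approximation on a bounded time interval into an approximation of centered time averages at the scale $T^{-1/2}$.

\begin{Lem}\label{variance}
Let $Y$ be stationary and $\ell\ge1$. Let $\zeta_0$ be a square integrable function of $Y_0$ and of the increments of $(W,B,L)$ on $[0,4]$, and let $\zeta_r$ be its shift by the time $r\ell$. Then
\[
 \Var\Bigl(\sum_{r=0}^{N-1}\zeta_r\Bigr)\le\Bigl(7+\frac2{1-\ee^{-\kappa}}\Bigr)N\EE|\zeta_0|^2,\qquad N\in\NN .
\]
\end{Lem}

\begin{proof}
The transition operator $P_t$ of $Y$ is self-adjoint on $L^2(\pi)$, because \eqref{bivariate} is symmetric. It maps $y^j$ to a polynomial with leading term $\ee^{-j\kappa t}y^j$. Hence the Laguerre polynomials form an orthogonal eigenbasis, and $P_t$ has norm $\ee^{-\kappa t}$ on centered functions.

Let $f(y):=\EE(\zeta_0\,|\,Y_0=y)$. For $r\ge4$ we have $\EE(\zeta_r\,|\,\cF_4)=P_{r\ell-4}f(Y_4)$. So the covariance of $\zeta_0$ and $\zeta_r$ has modulus at most $\ee^{-\kappa(r-4)}\EE|\zeta_0|^2$. For $r\le3$ use the Cauchy--Schwarz inequality, and sum over all lags.
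\end{proof}

Finally, suppose that $\theta\kappa\ge\sigma^2/2$ and $Y_0=y_0>0$, so that $Y$ stays positive. Put
\[
 A_T:=\int_0^T\frac{\dd t}{Y_t},\qquad R_t:=\int_0^t\frac{\dd S_s}{S_{s-}}-L_t=\mu t+M_t,\qquad \Pi_T(\zeta):=\frac1{A_T}\int_0^T\frac{\dd\zeta_t}{Y_t}.
\]
The MLE $\hbpsi_T=(\htheta_T,\hkappa_T,\hmu_T)^\top$ of \cite[Proposition 3.2]{BBKP} can be written as
\begin{equation}\label{MLE}
\begin{gathered}
 \hkappa_T=\frac{T\Pi_T(Y)-(Y_T-y_0)-\varrho\sigma(T\Pi_T(R)-R_T)}{I_T-T^2/A_T},\\
 \htheta_T\hkappa_T=\Pi_T(Y)+\hkappa_T\frac T{A_T},\qquad \hmu_T=\Pi_T(R).
\end{gathered}
\end{equation}
Let $\xi_T(U):=A_T^{-1}\int_0^TY_t^{-1/2}\,\dd U_t$, and likewise for $W$, $B$ and $U^\perp$. Inserting \eqref{model} into \eqref{MLE} gives
\begin{equation}\label{errors}
\begin{gathered}
 \hkappa_T-\kappa=\sigma\orho\,\frac{T\xi_T(U^\perp)-M_T(1,U^\perp)}{I_T-T^2/A_T},\\
 \htheta_T\hkappa_T-a=\sigma\xi_T(W)+(\hkappa_T-\kappa)\frac T{A_T},\qquad \hmu_T-\mu=\xi_T(U).
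\end{gathered}
\end{equation}
By \eqref{ergodic}, $I_T/T\as\theta$ and $T/A_T\as\lambda$.

\section{Construction of the estimators}\label{Constr}

Throughout this section \eqref{sampling} holds and $Y$ is stationary. Stationarity is removed in Section \ref{Asym}. We take $n$ large and write
\[
 \Delta:=\Delta_n,\qquad p:=\lceil1/\Delta\rceil,\qquad\ell:=p\Delta,\qquad N:=\lfloor n/p\rfloor-3,\qquad T:=N\ell .
\]
Then $1\le\ell\le1+\Delta$, and $T_n-T$ is bounded. A \emph{statistic} is a Borel function, not depending on the parameters, of the returns $x_r:=X_{r\Delta}-X_{(r-1)\Delta}$, $1\le r\le(N+2)p$. Whenever a formula for a statistic is undefined, the statistic is given a fixed value.

For $K\in\NN$, let $\cP_K$ be the set of $(\theta,\kappa,\sigma,\varrho,\mu,\gamma,m)$ such that
\[
 \theta,\kappa,\sigma\in[1/K,K],\qquad|\varrho|\le1-1/K,\qquad|\Psi(v)|\le K(1+v^2)\quad\text{for all }v\in\RR .
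\]
These sets increase with $K$, and every parameter value lies in one of them. We write $\ou(1)$ for convergence to zero in probability and $\Ou(1)$ for asymptotic tightness, when they hold uniformly on each $\cP_K$. Constants $C$ may depend on $K$ and on fixed indices, but not on $n$ or on the point of $\cP_K$.

We call a sequence of random variables $F_n$, which may depend on the parameters, \emph{recoverable} if there are statistics $F_n^*$ with
\[
 T^{1/2}(F_n^*-F_n)=\ou(1).
\]
Linear combinations of recoverable sequences are recoverable. By the mean value theorem, so is a $C^1$ function of a recoverable vector, provided that the vector stays in a compact subset of the open domain of the function with probability tending to one uniformly on $\cP_K$. The compact set may depend on $K$.

Many variables below have the form $F=T^{-1}\sum_{r=0}^{N-1}\zeta_r$, with $\zeta_r$ as in Lemma \ref{variance}. We then call $\zeta_0$ the \emph{first block} of $F$, and the lemma gives
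\begin{equation}\label{block}
 T\Var(F)\le C\EE|\zeta_0|^2 .
\end{equation}

Fix $v\in\NN$ until Proposition \ref{estimators}, and put
\[
 c_n:=c(\Delta^{-1/2}),\qquad Z_t:=\ee^{-Y_t-c_n},\qquad\eta:=(\theta,\kappa,\sigma,\varrho,c_n,\Psi(v)).
\]
On $\cP_K$ we have $c_n\in[0,4K]$. So $\eta$, which depends on $n$, stays in a compact subset of
\[
 \cO:=(0,\infty)^3\times(-1,1)\times(-1,\infty)\times\mathbb C\subset\RR^7 .
\]
For integers $j,l\ge0$ and $0\le q\le p$, and for $u\in\{0,v\}$, define
\begin{gather*}
 z_r^{(j)}:=\exp\Bigl\{\ii\Delta^{-1/2}\sum_{h=1}^{2j}(-1)^hx_{r+h}\Bigr\},\\
 G_n(j,u,l;q):=\frac\Delta T\sum_{r=0}^{Np-1}z_r^{(j)}\exp\Bigl\{\ii u\sum_{h=1}^qx_{r+2j+h}\Bigr\}z^{(l)}_{r+2j+q}.
\end{gather*}
The latter is a statistic as soon as $2j+2l\le p$. Its mean depends on the jump law only through $c_n$ and $\Psi(v)$.

\begin{Lem}\label{means}
There are $C^\infty$ functions $g_{j,u,l}$ on $[0,1]\times[0,2]\times\cO$ such that
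\begin{gather*}
 \EE G_n(j,u,l;q)=g_{j,u,l}(\sqrt\Delta,q\Delta,\eta),\\
 g_{j,u,l}(0,\tau,\eta)=\ee^{-(j+l)c_n+\tau\Psi(u)}\EE\bigl(\ee^{-jY_0+\ii uH_\tau-lY_\tau}\bigr).
\end{gather*}
Moreover,
\begin{equation}\label{condmean}
 \EE(z_r^{(j)}\,|\,\cF_{r\Delta})=\exp\{-jc_n-\chi_{0,n}-\chi_{1,n}Y_{r\Delta}\},
\end{equation}
where the constants $\chi_{0,n},\chi_{1,n}$ have nonnegative real parts and $|\chi_{0,n}|+|\chi_{1,n}-j|\le C\sqrt\Delta$.
\end{Lem}

\begin{proof}
The increments of $J$ are independent of each other and of $(Y,H)$. Two increments taken with the opposite frequencies $\pm\Delta^{-1/2}$ contribute the factor $|\exp\{\Delta\Psi(\Delta^{-1/2})\}|^2=\ee^{-c_n}$. So $J$ contributes $\ee^{-(j+l)c_n+q\Delta\Psi(u)}$ to the mean.

For the contribution of $H$, apply \eqref{affine} backwards in time, starting from $\zeta=0$. There are $2l$ steps of length $\varepsilon^2:=\Delta$ with frequencies $\pm1/\varepsilon$, then one step of length $\tau=q\Delta$ with frequency $u$, and then $2j$ more steps of the first kind. Rescaled to the time interval $[0,1]$, equation \eqref{Riccati} for a step of the first kind reads
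\[
 \chi'=\tfrac12(1\pm\ii\varepsilon)-(\kappa\varepsilon^2\mp\ii\varrho\sigma\varepsilon)\chi-\tfrac12\sigma^2\varepsilon^2\chi^2,
\]
and the constant term in the exponent of \eqref{affine} is $-a\varepsilon^2\int_0^1\chi(s)\,\dd s$. The coefficients are polynomials in $\varepsilon$ and the parameters. For $\Re\chi(0)\ge0$, the solution exists on $[0,1]$ for every $\varepsilon\in[0,1]$, and for $\varepsilon=0$ it satisfies $\chi(1)=\chi(0)+\frac12$.

Hence the result of all the steps depends smoothly on $(\varepsilon,\tau,\theta,\kappa,\sigma,\varrho)$, up to and including $\varepsilon=0$. The last expectation is $\EE(\ee^{-\zeta Y_0})=(1+\zeta/\beta)^{-\alpha}$, which is smooth for $\Re\zeta>-\beta$. This proves the first two formulas. Using only $2j$ steps of the first kind gives \eqref{condmean}.
\end{proof}

We also need a bound for stochastic integrals. For $\Gamma_t:=Z_t^l\ee^{\ii uX_t}$, It\^o's formula gives
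\begin{equation}\label{Ito}
\begin{aligned}
 \frac{\dd\Gamma_t}{\Gamma_{t-}}={}&\Bigl(\Psi(u)-\tfrac12(u^2+\ii u)Y_t-\ii l\varrho\sigma uY_t-l(a-\kappa Y_t)+\tfrac12l^2\sigma^2Y_t\Bigr)\dd t\\
 &+\sqrt{Y_t}\,(\ii u\,\dd U_t-l\sigma\,\dd W_t)+\int(\ee^{\ii ux}-1)\,\widetilde\mu^J(\dd t,\dd x).
\end{aligned}
\end{equation}
Here $|\Gamma|\le1$ and $\int|\ee^{\ii ux}-1|^2m_J(\dd x)=-2\Re\Psi(u)\le C$. Therefore, for bounded predictable $\zeta$ and $s,t\in[0,4]$,
\begin{equation}\label{L2}
 \EE\Bigl|\int_0^4\zeta_t\,\dd\Gamma_t\Bigr|^2\le C\int_0^4\EE\bigl(|\zeta_t|^2(1+Y_t)^2\bigr)\,\dd t,\qquad
 \EE|\Gamma_t-\Gamma_s|^2\le C|t-s| .
\end{equation}

The next lemma provides a preliminary estimator.

\begin{Lem}\label{pilot}
There are $\cO$-valued statistics $\check\eta_n$ with $T^{1/2}(\check\eta_n-\eta)=\Ou(1)$.
\end{Lem}

\begin{proof}
Let $D_n^l:=(G_n(0,v,l;1)-G_n(0,v,l;0))/\Delta$ for $l=0,1$. Let $\bG_n\in\RR^7$ consist of
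\[
 \Re G_n(j,0,0;0)\quad(j=1,2,3),\qquad\Re G_n(1,0,1;p),\qquad D_n^0\in\mathbb C,\qquad\Im D_n^1 .
\]

\emph{The variance.} The first four coordinates have bounded first blocks. Up to a term of modulus at most $2$, the first block of $D_n^l$ is $\sum_{r=1}^p(\ee^{\ii vx_r}-1)z_r^{(l)}$. Write $\EE(z_r^{(l)}\,|\,\cF_{r\Delta})=e_n(Y_{r\Delta})$. By \eqref{condmean}, $|e_n|\le1$ and $e_n$ has Lipschitz constant at most $C$. Split the sum into three according to
\[
 z_r^{(l)}=\bigl(z_r^{(l)}-e_n(Y_{r\Delta})\bigr)+\bigl(e_n(Y_{r\Delta})-e_n(Y_{(r-1)\Delta})\bigr)+e_n(Y_{(r-1)\Delta}).
\]
In the first sum, terms whose indices differ by at least $2$ are orthogonal, and each term has second moment at most $C\Delta$ by \eqref{L2}. In the second sum, each term has $L^2$ norm at most
\[
 C\|H_\Delta\|_4\|Y_\Delta-Y_0\|_4+C\|\ee^{\ii vJ_\Delta}-1\|_2\|Y_\Delta-Y_0\|_2\le C\Delta,
\]
because $J$ and $Y$ are independent. The third sum is the integral of a predictable process of modulus at most $1$ with respect to $\ee^{\ii vX}$, so \eqref{L2} applies. All three sums are thus bounded in $L^2$, and \eqref{block} gives $T^{1/2}(\bG_n-\EE\bG_n)=\Ou(1)$.

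\emph{The mean.} By Lemma \ref{means}, $\EE\bG_n=\bg_n(\eta)$ with a smooth map $\bg_n$ on $\cO$. In particular,
\[
 \EE D_n^l=\int_0^1\partial_\tau g_{0,v,l}(\sqrt\Delta,s\Delta,\eta)\,\dd s .
\]
Hence $\bg_n$ converges in $C^1$ on compact sets to a map $\bg$. By \eqref{bivariate} and \eqref{Ito}, the components of $\bg(\eta)$ are
\begin{gather*}
 \EE(Z_0^j)=\ee^{-jc_n}(1+j/\beta)^{-\alpha}\quad(j=1,2,3),\qquad
 \ee^{-2c_n}\bigl((1+1/\beta)^2-\ee^{-\kappa}/\beta^2\bigr)^{-\alpha},\\
 \Psi(v)-\tfrac12(v^2+\ii v)\theta,\qquad \Im\Psi(v)\,\EE(Z_0)-v\bigl(\tfrac12+\varrho\sigma\bigr)\EE(Y_0Z_0).
\end{gather*}
The two second differences of the sequence $(\log\EE(Z_0^j))_{j=0}^3$ are $\alpha\omega(\beta)$ and $\alpha\omega(\beta+1)$, where
\[
 \omega(x):=\log\frac{(x+1)^2}{x(x+2)}=\int_0^\infty\ee^{-xy}\frac{(1-\ee^{-y})^2}y\,\dd y .
\]
The integral representation shows that $(\log\omega)''>0$, so $\omega(\beta+1)/\omega(\beta)$ has a positive derivative. The first three components therefore determine $\beta$, $\alpha$ and $c_n$ in turn, as smooth functions. The fourth then determines $\kappa$, and hence $\sigma^2=2\kappa/\beta$ and $\theta=\alpha/\beta$. The last two determine $\Psi(v)$ and $\varrho$. So $\bg$ is a diffeomorphism of $\cO$ onto an open set.

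\emph{The estimator.} Put
\[
 \eta^{(0)}:=\bg^{-1}(\bG_n),\qquad\eta^{(h+1)}:=\bg^{-1}\bigl(\bG_n-(\bg_n-\bg)(\eta^{(h)})\bigr),\qquad\check\eta_n:=\eta^{(n)} .
\]
Compare the recursion with the identity $\eta=\bg^{-1}(\EE\bG_n-(\bg_n-\bg)(\eta))$, and recall that $\bg_n-\bg\to0$ locally in $C^1$. With probability tending to one uniformly on $\cP_K$, all iterates stay in a ball of small fixed radius around $\eta$, and
\[
 |\eta^{(h+1)}-\eta|\le C|\bG_n-\EE\bG_n|+\tfrac12|\eta^{(h)}-\eta| .
\]
On that event $|\check\eta_n-\eta|\le2C|\bG_n-\EE\bG_n|+2^{-n}$. Since $T\le n$, the claim follows.
\end{proof}

The preliminary estimator lets us remove any bias that is small in $C^1$, even if it is much larger than $T^{-1/2}$. This is why no relation between $\Delta$ and $T$ is needed.

\begin{Lem}\label{debias}
Let $G_{k,n}$ be statistics with means $g_{k,n}(\eta)$ (for large $n$, given $k$), and let $F_n$ have mean $g(\eta)$, where $g_{k,n},g\in C^1(\cO)$. Suppose that, for every compact $\cO'\subset\cO$ and every $K$,
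\[
 \lim_{k\to\infty}\limsup_{n\to\infty}\|g_{k,n}-g\|_{C^1(\cO')}=0,\qquad
 \lim_{k\to\infty}\limsup_{n\to\infty}\,\sup_{\cP_K}T\Var(G_{k,n}-F_n)=0 .
\]
Then $F_n$ is recoverable.
\end{Lem}

\begin{proof}
Put $e:=g_{k,n}-g$. The statistic $G_{k,n}-e(\check\eta_n)$ differs from $F_n$ by
\[
 \bigl(G_{k,n}-F_n-\EE(G_{k,n}-F_n)\bigr)+\bigl(e(\eta)-e(\check\eta_n)\bigr).
\]
Multiplied by $T^{1/2}$, both terms tend to zero in probability, uniformly on $\cP_K$, as $n\to\infty$ and then $k\to\infty$. For the second term we use Lemma \ref{pilot} and the mean value theorem. It remains to choose $k=k_n$ by Lemma \ref{diagonal}.
\end{proof}

The variance condition will be checked by means of the following approximation.

\begin{Lem}\label{approx}
Fix $j,u,l$ and $\tau\in(0,1]$. The first block of $G_n(j,u,l;\lceil\tau/\Delta\rceil)$ differs from
\[
 \int_0^\ell Z_t^j\,\ee^{\ii u(X_{t+\tau}-X_t)}Z_{t+\tau}^l\,\dd t
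\]
by at most $C\Delta^{1/4}$ in $L^2$.
\end{Lem}

\begin{proof}
All factors have modulus at most $1$. Divide $\{0,\dots,p-1\}$ into groups of $\lceil\Delta^{-1/2}\rceil$ consecutive indices. An incomplete last group contributes $O(\sqrt\Delta)$ to the sum and to the integral. Consider a complete group that starts at time $t$. By \eqref{L2}, the integrand varies by at most $C\Delta^{1/4}$ in $L^2$ on the corresponding interval. So it suffices to compare the average of the summands over the group with the integrand at $t$.

Write $r':=r+2j+\lceil\tau/\Delta\rceil$. Each of the following replacements changes that average by at most $C\Delta^{1/4}$ in $L^2$.
\begin{enumerate}
\item Replace the middle factor by $\ee^{\ii u(X_{t+\tau}-X_t)}$, using \eqref{L2}, and take it out of the average.
\item Replace $z_{r'}^{(l)}$ by its conditional mean given $\cF_{r'\Delta}$. Since $z_r^{(j)}$ is $\cF_{r'\Delta}$-measurable, the resulting bounded errors are orthogonal when their indices differ by at least $2l$.
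\item Replace this conditional mean by $Z_{t+\tau}^l$, using \eqref{condmean} and \eqref{L2}, and take it out of the average.
\item Replace the remaining average of $z_r^{(j)}$ by $Z_t^j$, as in the two preceding steps.\qedhere
\end{enumerate}
\end{proof}

Let $\cE_k$ be the real linear span of the functions $y\mapsto\ee^{-jy}$, $0\le j\le k$, and let $\cE:=\bigcup_k\cE_k$. For a process $\zeta$ write $\cA(\zeta):=T^{-1}\int_0^T\zeta_t\,\dd t$.

\begin{Pro}\label{recovery}
For every $f\in\cE$, the following variables are recoverable:
\[
 \cA(f(Y)),\qquad\cA(Yf(Y)),\qquad\frac1T\int_0^Tf(Y_t)\,\dd Y_t,\qquad\frac1T\int_0^Tf(Y_t)\,\dd R_t^v .
\]
\end{Pro}

\begin{proof}
\emph{Step 1: $\cA(Z^j)$ and $\cA((Y+c_n)Z^j)$ are recoverable for all $j\ge0$.}
These variables are $\cA(\varphi(Y+c_n))$ with $\varphi(y)=\ee^{-jy}$ or $\varphi(y)=y\ee^{-jy}$. There are $\varphi_k(y)=\sum_ha_{k,h}\ee^{-hy}$ in $\cE$ such that
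\begin{equation}\label{Weier}
 |\varphi_k(y)-\varphi(y)|+|\varphi_k'(y)-\varphi'(y)|\le(1+y^2)/k,\qquad y\ge-1 .
\end{equation}
Indeed, after a smooth cutoff at a large value of $y$, the function $\varphi$ is a $C^1$ function of $\ee^{-y}\in[0,\ee]$, and polynomials are dense in $C^1([0,\ee])$.

We apply Lemma \ref{debias} with $G_{k,n}:=\sum_ha_{k,h}G_n(h,0,0;0)$. By Lemma \ref{means}, as $n\to\infty$ the mean functions converge locally in $C^1$ to $\int\varphi_k(y+c)\pi(y)\,\dd y$, where $c$ denotes the fifth coordinate on $\cO$. As $k\to\infty$, these converge locally in $C^1$ to $\int\varphi(y+c)\pi(y)\,\dd y$. This follows from \eqref{Weier}, since $\int(1+y^2)(\pi(y)+|\nabla_{\alpha,\beta}\pi(y)|)\,\dd y$ is locally bounded in $(\alpha,\beta)$. The variance condition follows from \eqref{block}, \eqref{Weier} and Lemma \ref{approx}; note that $G_n(h,0,0;q)$ does not depend on $q$.

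\emph{Step 2: with $\Phi_t:=Z_t^j\ee^{-\ii uX_t}$ and $\Gamma_t:=Z_t^l\ee^{\ii uX_t}$, the variable $F_n:=T^{-1}\int_0^T\Phi_{t-}\,\dd\Gamma_t$ is recoverable.}
By \eqref{Ito}, $\EE F_n=\partial_\tau g_{j,u,l}(0,0,\eta)$. Put $\tau:=1/k$ and
\[
 G_{k,n}:=\tau^{-1}\bigl(G_n(j,u,l;\lceil\tau/\Delta\rceil)-G_n(j+l,0,0;0)\bigr).
\]
As $n\to\infty$, the mean functions converge to $\tau^{-1}(g_{j,u,l}(0,\tau,\cdot)-g_{j,u,l}(0,0,\cdot))$. As $k\to\infty$, these converge to $\partial_\tau g_{j,u,l}(0,0,\cdot)$. Both limits hold locally in $C^1$, because $g_{j,u,l}$ is smooth.

By Lemma \ref{approx} and the stochastic Fubini theorem, for fixed $k$ the first block of $G_{k,n}$ is within $O(\Delta^{1/4})$ in $L^2$ of
\[
 \frac1\tau\int_0^\ell\Phi_t(\Gamma_{t+\tau}-\Gamma_t)\,\dd t=\int_0^4\Phi_s^\tau\,\dd\Gamma_s,\qquad
 \Phi_s^\tau:=\frac1\tau\int_{[s-\tau,s]\cap[0,\ell]}\Phi_t\,\dd t .
\]
The predictable process $\zeta_s:=\Phi_s^\tau-\Phi_{s-}\mathbf 1_{(0,\ell]}(s)$ has modulus at most $2$. The second bound in \eqref{L2}, applied to the conjugate of $\Phi$, gives $\int_0^4\EE|\zeta_s|^2\,\dd s\le C\tau$, with $C$ independent of $k$. The first bound and the Cauchy--Schwarz inequality then give $\EE|\int_0^4\zeta_s\,\dd\Gamma_s|^2\le C\sqrt\tau$. So \eqref{block} yields the variance condition of Lemma \ref{debias}.

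\emph{Step 3: $\sigma^2$ and $c_n$ are recoverable.}
For $j=2,3$, It\^o's formula gives
\[
 \int_0^TZ_t^{j-1}\,\dd Z_t=\frac{Z_T^j-Z_0^j}j-\frac{(j-1)\sigma^2}2\int_0^TY_tZ_t^j\,\dd t .
\]
The first term on the right is bounded. Hence, by Step 2 with $u=0$ and $l=1$, the left-hand sides of the identities
\[
 \sigma^2\cA(YZ^j)=\sigma^2\,\cA((Y+c_n)Z^j)-\sigma^2c_n\,\cA(Z^j),\qquad j=2,3,
\]
are recoverable. These identities form a linear system for $(\sigma^2,\sigma^2c_n)$. Its coefficients are recoverable by Step 1, and by \eqref{block} they are within $\ou(1)$ of their means. The determinant of the matrix of means has modulus
\[
 \EE(Z_0^2)\EE(Z_0^3)\Bigl(\frac\alpha{\beta+2}-\frac\alpha{\beta+3}\Bigr),
\]
which is bounded away from zero on $\cP_K$. Solving the system proves the claim.

\emph{Step 4.} Since $\ee^{-jY}=\ee^{jc_n}Z^j$, Steps 1 and 3 show that $\cA(f(Y))$ and $\cA(Yf(Y))$ are recoverable for $f\in\cE$. It\^o's formula for a primitive of $f$ gives
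\[
 \frac1T\int_0^Tf(Y_t)\,\dd Y_t=-\frac{\sigma^2}2\cA(Yf'(Y))+T^{-1}\Ou(1),
\]
and $f'\in\cE$. This settles the third variable. Finally, for $u=v$ and $l=0$, \eqref{Ito} and \eqref{Rv} give
\[
 v^{-1}\Im(\Phi_{t-}\,\dd\Gamma_t)=Z_t^j\bigl(\dd R_t^v-\tfrac12Y_t\,\dd t\bigr).
\]
Together with Steps 2 and 3, this settles the fourth.
\end{proof}

We can now imitate \eqref{MLE}. The weight $1/Y$ is replaced by an element of $\cE_k$ that is optimal for the amount of jump noise left in $R^k$. In the next statement the parameter is fixed, and no uniformity is claimed.

\begin{Pro}\label{estimators}
There are statistics $\theta_n^*,\kappa_n^*,b_n^*,b_n^\circ$ and integers $k_n\to\infty$, depending only on $(\Delta_n)$, such that for every parameter value
\begin{equation}\label{expansion}
 \begin{bmatrix}\theta_n^*-\theta\\\kappa_n^*-\kappa\\b_n^*-b(k_n)\end{bmatrix}=\frac{\bD\bXi_T}T+\oP(T^{-1/2}),\qquad
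 b_n^\circ-b(k_n)=\frac{M_T}T+\oP(T^{-1/2}).
\end{equation}
\end{Pro}

\begin{proof}
\emph{The weights.} Fix $k\in\NN$ and take $v=k$. Let $f_k$ minimize $\EE((Y_0+c(k))f(Y_0)^2)$ among all $f\in\cE_k$ with $\EE f(Y_0)=1$, and let $\lambda_k$ be the minimum. The quadratic form is positive definite, so $f_k$ is unique. Its coefficients are continuous functions of $\eta$, which we extend to $\cO$ by reading $c(k)$ as $2|\Re\Psi(k)|/k^2$. The first order condition is
\[
 \EE\bigl((Y_0+c(k))f_k(Y_0)f(Y_0)\bigr)=\lambda_k\EE f(Y_0),\qquad f\in\cE_k .
\]
The constant function $1$ does not satisfy this condition, because $Y_0$ and $\ee^{-Y_0}$ are negatively correlated. Hence $\lambda_k<\theta+c(k)$. Taking $f=1$ gives
\[
 d_k:=\theta-\EE(Y_0f_k(Y_0))=\theta+c(k)-\lambda_k>0 .
\]
By continuity, $d_k$ is bounded away from zero on $\cP_K$.

\emph{Fixed $k$.} Let $\check f$, $\check\varrho$ and $\check\sigma$ be the values of $f_k$, $\varrho$ and $\sigma$ at $\check\eta_n$. Put
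\[
 \Pi(\zeta):=\int_0^T\check f(Y_t)\,\dd\zeta_t\Big/\int_0^T\check f(Y_t)\,\dd t,
\]
where the random coefficients of $\check f$ are taken outside the integrals. Define
\[
 \kappa':=\frac{\Pi(Y)-\check\varrho\check\sigma\bigl(\Pi(R^k)-R_T^k/T\bigr)}{I_T/T-\Pi(I)},\qquad a':=\Pi(Y)+\kappa'\Pi(I).
\]
By \eqref{block} and Lemma \ref{pilot}, $\cA(\check f(Y))=1+\ou(1)$ and $I_T/T-\Pi(I)=d_k+\ou(1)$. Each variable in Proposition \ref{recovery} is within $\ou(1)$ of a constant that is bounded on $\cP_K$. So that proposition shows that $\kappa'$, $a'$, $\Pi(R^k)$ and $R_T^k/T$ are recoverable.

By \eqref{model} and \eqref{Rv},
\begin{gather*}
 \Pi(Y)=a-\kappa\Pi(I)+\sigma\Pi(M(1,W)),\qquad \Pi(R^k)=b(k)+\Pi(M+Q^k),\\
 a-\kappa I_T/T+\sigma M_T(1,W)/T=(Y_T-Y_0)/T=T^{-1}\Ou(1).
\end{gather*}
The integrals of $\ee^{-jY}$ over $[0,T]$ with respect to $M(1,W)$, $M$ and $Q^k$ have $L^2$ norm at most $CT^{1/2}$. So, in the martingale terms, estimated coefficients and time averages may be replaced by the constants they approximate. Using $W-\varrho U=\orho U^\perp$, we obtain
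\begin{equation}\label{linear}
\begin{aligned}
 \kappa'-\kappa&\simeq\frac1{d_kT}\Bigl(\sigma\orho M_T(f_k-1,U^\perp)-\varrho\sigma\int_0^T(f_k(Y_t)-1)\,\dd Q_t^k\Bigr)=:\delta_{k,n},\\
 a'-a&\simeq\frac\sigma TM_T(f_k,W)+(\theta-d_k)\delta_{k,n},\\
 \Pi(R^k)-b(k)&\simeq\frac1T\Bigl(M_T(f_k,U)+\int_0^Tf_k(Y_t)\,\dd Q_t^k\Bigr),\\
 R_T^k/T-b(k)&=\frac1T(M_T+Q_T^k),
\end{aligned}
\end{equation}
where $\simeq$ means equality up to $T^{-1/2}\ou(1)$. Replace the four recoverable variables by the corresponding statistics and apply Lemma \ref{diagonal}. This gives $k_n\to\infty$ and statistics $\kappa_n^*,a_n^*,b_n^*,b_n^\circ$ that satisfy the four relations \eqref{linear} with $k=k_n$, up to $T^{-1/2}\ou(1)$.

\emph{The limit $k\to\infty$.} Now fix the parameter. Expanding the square gives
\begin{equation}\label{Pyth}
 \EE\bigl(Y_0(f_k(Y_0)-f_\infty(Y_0))^2\bigr)+c(k)\EE\bigl(f_k(Y_0)^2\bigr)=\lambda_k-\lambda,
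\end{equation}
both for $\lambda>0$ and for $\lambda=0$. Since $c(k)\to0$, every $f\in\cE$ with nonzero mean satisfies
\[
 \limsup_{k\to\infty}\lambda_k\le\frac{\EE(Y_0f(Y_0)^2)}{(\EE f(Y_0))^2}.
\]
For $\varepsilon>0$, the function $f(y)=1/(y+\varepsilon)$ is a uniform limit on $[0,\infty)$ of elements of $\cE$, so the bound holds for it too. It gives $\limsup_k\lambda_k\le1/\EE((Y_0+\varepsilon)^{-1})$, and the right-hand side tends to $\lambda$ as $\varepsilon\downarrow0$. Hence both terms on the left of \eqref{Pyth} tend to zero, and $d_k\to d$.

By the It\^o isometry, the variables
\[
 T^{-1/2}M_T(f_k-f_\infty,\cdot),\qquad T^{-1/2}\int_0^Tf_k(Y_t)\,\dd Q_t^k,\qquad T^{-1/2}Q_T^k
\]
therefore tend to zero in $L^2$ as $k\to\infty$, uniformly in $T$. So in \eqref{linear} with $k=k_n$ we may replace $(f_k,d_k,Q^k)$ by $(f_\infty,d,0)$, at the cost $\oP(T^{-1/2})$. Finally, put $\theta_n^*:=a_n^*/\kappa_n^*$. Then $\theta_n^*-\theta=(a_n^*-a-\theta(\kappa_n^*-\kappa))/\kappa_n^*$, and \eqref{expansion} follows.
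\end{proof}

\section{Consistency of MLE on the Feller boundary}\label{Cons}

In this section $T$ is again a continuous time parameter. Put
\[
 C_*(\varrho):=\begin{cases}1+\varrho&\text{if }-\frac12\le\varrho<1,\\[1mm]\dfrac1{4|\varrho|}&\text{if }-1<\varrho<-\frac12 .\end{cases}
\]

\begin{Thm}\label{LIL}
Let $\theta\kappa=\sigma^2/2$ and $(Y_0,S_0)=(y_0,s_0)\in(0,\infty)^2$. Then $\hbpsi_T$ is strongly consistent. More precisely, almost surely both
\[
 \frac{T(\hmu_T-\mu)}{\log\log T}\qquad\text{and}\qquad\sqrt{\frac T{2\log\log T}}\,\bigl(\htheta_T-\theta,\ \hkappa_T-\kappa\bigr)
\]
stay bounded as $T\to\infty$, and their sets of limit points are, respectively,
\[
 \Bigl[-\frac\sigma\kappa C_*(-\varrho),\ \frac\sigma\kappa C_*(\varrho)\Bigr]\qquad\text{and}\qquad
 \Bigl\{x\orho\Bigl(-\frac{\sigma^2}{\sqrt{2\kappa^3}},\sqrt{2\kappa}\Bigr):x\in[-1,1]\Bigr\}.
\]
\end{Thm}

\begin{Rem}
The weak limit of $T(\hmu_T-\mu)$ in \cite[Theorem 5.3]{BBKP} has the law of $\frac\sigma{2\kappa}((1+\varrho)N_1^2-(1-\varrho)N_2^2)$, with independent standard normal $N_1$ and $N_2$. Its exponential tails suggest the interval $\frac\sigma\kappa[\varrho-1,\varrho+1]$. By Theorem \ref{LIL}, this guess is correct if and only if $|\varrho|\le\frac12$.
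\end{Rem}

\begin{proof}[Proof of Theorem \ref{LIL}]
We compare the clock $A_T$ with a Brownian passage time, as in Durrett's proof \cite{Dur} of Spitzer's winding law, and then apply Strassen's theorem. Since $A_T\as\infty$, Theorem \ref{mart}(ii) gives a planar Wiener process $\bw=(w_1,w_2)$ with
\[
 (\xi_T(W),\xi_T(B))=\bw(A_T)/A_T .
\]
By It\^o's formula and $a=\sigma^2/2$,
\[
 \sigma w_1(A_t)=\kappa t+\log Y_t-\log y_0 .
\]
The first equation of \eqref{model}, together with $I_t/t\as\theta$ and $M_t(1,W)/t\as0$, gives $Y_t/t\as0$. By \eqref{ergodic}, for every $\varepsilon\in(0,1)$ and all large $T$ there is some $t\in[(1-\varepsilon)T,T]$ with $Y_t\ge1$. These two facts give
\begin{equation}\label{clock}
 \frac1T\max_{s\le A_T}w_1(s)\as\frac\kappa\sigma .
\end{equation}

Almost surely, $u^{1/4}\le\max_{s\le u}w_1(s)\le u$ for all large $u$. The lower bound follows from the Borel--Cantelli lemma, since $\PP(\max_{s\le2^h}w_1(s)\le2^{(h+1)/4})\le2^{(1-h)/4}$. Hence \eqref{clock} implies $\log\log A_T/\log\log T\as1$. With $\bw^u(s):=\bw(us)/\sqrt{2u\log\log u}$ and $u=A_T$, we conclude that almost surely
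\begin{equation}\label{xiLIL}
 \frac T{\log\log T}(\xi_T(W),\xi_T(B))=(1+o(1))\frac{2\sigma}\kappa\Bigl(\max_{[0,1]}w_1^u\Bigr)\bw^u(1).
\end{equation}
The map $T\mapsto A_T$ is continuous and increases to infinity. So, by Theorem \ref{Strassen}, the vector \eqref{xiLIL} stays bounded. By \eqref{errors}, the limit points of $T(\hmu_T-\mu)/\log\log T$ are $\sigma/\kappa$ times the values of
\[
 F(f):=2\Bigl(\max_{[0,1]}f_1\Bigr)\bigl(\varrho f_1(1)+\orho f_2(1)\bigr),\qquad f\in\cK_2 .
\]
These values form a compact interval. Changing the signs of $\varrho$ and $f_2$ changes the sign of $F$. So it remains to show that $\max_{\cK_2}F=C_*(\varrho)$.

Put $x:=\max f_1$, $y:=2x-f_1(1)$ and $z:=f_2(1)$. The total variation of $f_1$ is at least $y$. Hence
\[
 0\le x\le y,\qquad y^2+z^2\le1,\qquad F(f)=2x(2\varrho x-\varrho y+\orho z).
\]
Conversely, every such triple occurs: let $f_2$ be linear, and let $f_1$ rise to $x$ and then fall, always at speed $y$.

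Let $\varrho\ge-\frac12$. From $2\orho xz\le(1-\varrho)x^2+(1+\varrho)z^2$ we get
\[
 (1+\varrho)(y^2+z^2)-F(f)\ge(y-x)\bigl((1+\varrho)y+(1+3\varrho)x\bigr)\ge0 .
\]
So $F(f)\le1+\varrho$, with equality at $x=y=\sqrt{(1+\varrho)/2}$, $z=\sqrt{(1-\varrho)/2}$.

Let $\varrho<-\frac12$. From $-\varrho y+\orho z\le1$ we get $F(f)\le2x-4|\varrho|x^2\le1/(4|\varrho|)$. Equality holds at $x=1/(4|\varrho|)$, $y=|\varrho|$, $z=\orho$, and this triple satisfies $x\le y$.

Finally, \eqref{errors}, \eqref{xiLIL} and $T/A_T\as0$ give, almost surely,
\[
 \hkappa_T-\kappa=-\sigma\orho\,\frac{M_T(1,U^\perp)+O(\log\log T)}{\theta T(1+o(1))},\qquad
 \htheta_T-\theta=-\Bigl(\frac\theta\kappa+o(1)\Bigr)(\hkappa_T-\kappa)+O\Bigl(\frac{\log\log T}T\Bigr).
\]
By Theorems \ref{mart}(ii) and \ref{Strassen}, $M_T(1,U^\perp)/\sqrt{2\theta T\log\log T}$ stays bounded and has $[-1,1]$ as its set of limit points. Since $\theta=\sigma^2/(2\kappa)$, the proof is complete.
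\end{proof}

\section{Asymptotic behaviour of the estimators}\label{Asym}

Let $\be_3:=(0,0,1)^\top$ and
\[
 \bV:=\bD\bLam\bD^\top=
 \begin{bmatrix}
  \sigma^2(\theta-\varrho^2d)/\kappa^2&-\sigma^2(1-\varrho^2)/\kappa&\varrho\sigma\lambda/\kappa\\
  -\sigma^2(1-\varrho^2)/\kappa&\sigma^2(1-\varrho^2)/d&0\\
  \varrho\sigma\lambda/\kappa&0&\lambda
 \end{bmatrix},
\]
where, as before, $d=\min\{\theta,\sigma^2/(2\kappa)\}$ and $\lambda=\theta-d$. The process $L$ is a square integrable martingale exactly when
\begin{equation}\label{Bates}
 s_m^2:=\int_{-1}^\infty z^2\,m(\dd z)<\infty\qquad\text{and}\qquad\gamma=-\int_{(1,\infty)}z\,m(\dd z).
\end{equation}

\begin{Thm}\label{main}
Let $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$. There are integers $k_n$ and Borel functions $\theta_n^*,\kappa_n^*,b_n^*,\mu_n^*$ of $(S_0,S_{\Delta_n},\dots,S_{n\Delta_n})$, all depending only on the sequence $(\Delta_n)$, with the following properties. They hold for all $\theta,\kappa,\sigma\in(0,\infty)$, $\varrho\in(-1,1)$, $\mu,\gamma\in\RR$, every L\'evy measure $m$ on $(-1,\infty)$, and every initial value $(Y_0,S_0)=(y_0,s_0)\in(0,\infty)^2$.
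\begin{enumerate}
\item[\rm(i)] Let $\mu_n^\dagger:=b_n^*-\Im\Psi_0(k_n)/k_n$, where $\Psi_0$ is computed from $\gamma$ and $m$ by \eqref{Psi}, and let $\bpsi_n^\dagger:=(\theta_n^*,\kappa_n^*,\mu_n^\dagger)^\top$. Then
\[
 T_n^{1/2}(\bpsi_n^\dagger-\bpsi)\distr\cN_3(\bzero,\bV)\qquad\text{as }n\to\infty .
\]
If $\theta\kappa\ge\sigma^2/2$, then moreover $T_n^{1/2}(\bpsi_n^\dagger-\hbpsi_{T_n})\stoch\bzero$.
\item[\rm(ii)] If \eqref{Bates} holds, then $\bpsi_n^*:=(\theta_n^*,\kappa_n^*,\mu_n^*)^\top$ satisfies
\[
 T_n^{1/2}(\bpsi_n^*-\bpsi)\distr\cN_3\bigl(\bzero,\bV+s_m^2\be_3\be_3^\top\bigr)\qquad\text{as }n\to\infty .
\]
\end{enumerate}
\end{Thm}

\begin{Rem}
For $\theta\kappa>\sigma^2/2$, the matrix $\bV$ is that of \cite[Theorem 5.1]{BBKP}. For $\theta\kappa=\sigma^2/2$, its upper left $2\times2$ block gives the law of the first two coordinates in \cite[Theorem 5.3]{BBKP}. Among the estimators above, only $\mu_n^\dagger$ uses $\gamma$ and $m$. Since $\bV$ is continuous across the Feller boundary, it is consistently estimated by inserting the estimator of Lemma \ref{pilot}. Asymptotic confidence intervals for $\theta$ and for $\kappa$ therefore require no decision about the Feller condition.
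\end{Rem}

\begin{proof}[Proof of Theorem \ref{main}]
We first stay in the stationary setting of Section \ref{Constr}, with $T=N\ell$, and take the statistics of Proposition \ref{estimators}. Since $b(k_n)=\mu+\Im\Psi_0(k_n)/k_n$,
\begin{equation}\label{exp1}
 \bpsi_n^\dagger-\bpsi=T^{-1}\bD\bXi_T+\oP(T^{-1/2}).
\end{equation}
Define
\[
 \mu_n^\circ:=\frac1\Delta\log\Bigl(\frac1{Np}\sum_{r=1}^{Np}\ee^{x_r}\Bigr),\qquad\mu_n^*:=\mu_n^\circ+b_n^*-b_n^\circ,
\]
and assume \eqref{Bates}. For $t\in(r\Delta,(r+1)\Delta]$ let $E_t:=\exp\{X_{t-}-X_{r\Delta}-\mu(t-r\Delta)\}$. The second equation of \eqref{model} gives
\begin{equation}\label{mean}
 \ee^{\Delta(\mu_n^\circ-\mu)}=1+\frac\Delta T\int_0^TE_t\,\dd(M+L)_t .
\end{equation}
The variable $\ee^{J_t-\mu t}$ is independent of $(Y,H)$, and it has mean $1$ and second moment $\ee^{ts_m^2}$. By the exponential supermartingale inequality, the Cauchy--Schwarz inequality and Jensen's inequality,
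\[
 \EE(\ee^{8H_t})\le\EE(\ee^{8M_t})\le\bigl(\EE\ee^{128I_t}\bigr)^{1/2}\le\bigl(\EE\ee^{128tY_0}\bigr)^{1/2},
\]
which is bounded for small $t$. Uniform integrability now gives $\EE((\ee^{X_t-\mu t}-1)^2(Y_t+s_m^2))\to0$ as $t\downarrow0$. By the It\^o isometry and stationarity, $T^{-1/2}\int_0^T(E_t-1)\,\dd(M+L)_t\to0$ in $L^2$. Taking logarithms in \eqref{mean}, we get $\mu_n^\circ-\mu=(M_T+L_T)/T+\oP(T^{-1/2})$. Together with \eqref{expansion}, this gives
\begin{equation}\label{exp2}
 \bpsi_n^*-\bpsi=T^{-1}(\bD\bXi_T+L_T\be_3)+\oP(T^{-1/2}).
\end{equation}

We now remove stationarity. The estimators of the theorem are the above statistics, evaluated at the shifted returns $x_{p+r}$, $1\le r\le(N+2)p$. These returns are observed, because $(N+3)p\le n$. Under the stationary law, \eqref{exp1} and \eqref{exp2} then hold with the increments of $\bXi$ and $L$ over $[\ell,\ell+T]$ in place of $\bXi_T$ and $L_T$.

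Since $\ell\ge1$, the remainders are functions of $Y_1$ and of the increments of $(W,B,L)$ after time $1$. When $Y_0=y_0$, the variable $Y_1$ has a scaled noncentral chi-squared law, which is absolutely continuous with respect to the stationary law. So the remainders are $\oP(T^{-1/2})$ for $Y_0=y_0$ as well. Moreover $T/T_n\to1$. By \eqref{Xi}, the part of $\bXi$ that comes from $[0,\ell]\cup[\ell+T,T_n]$ has bracket $o(T_n)$, and hence is $\oP(T_n^{1/2})$. The same holds for $L$ under \eqref{Bates}. Thus, for $Y_0=y_0$, the expansions \eqref{exp1} and \eqref{exp2} hold with $T$ replaced by $T_n$.

Both limit laws now follow from \eqref{Xi}, the central limit theorem for $L$, and the independence of $L$ and $\bXi$.

It remains to show that $\hbpsi_T-\bpsi=T^{-1}\bD\bXi_T+\oP(T^{-1/2})$ as $T\to\infty$, if $\theta\kappa\ge\sigma^2/2$. By \eqref{errors}, it suffices to check that
\[
 \xi_T(\cdot)=T^{-1}M_T(f_\infty,\cdot)+\oP(T^{-1/2})
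\]
for each of $W$, $U$ and $U^\perp$. For $\lambda>0$ this holds because $\xi_T(\cdot)=M_T(f_\infty,\cdot)/(\lambda A_T)$ and $\lambda A_T/T\as1$. For $\lambda=0$ it follows from the boundedness of \eqref{xiLIL}.
\end{proof}

To formulate optimality, fix a parameter value. Let $\bh\in\RR^3$, with $h_1=h_2=0$ if $\lambda=0$. Let $\varphi$ be a bounded Borel function that vanishes near $0$. Keep $\sigma$ and $\varrho$ fixed, and consider the local alternatives $\bpsi_n:=(a_n/\kappa_n,\kappa_n,\mu_n)^\top$ and $m_n$ given by
\begin{equation}\label{local}
\begin{aligned}
 a_n&:=a+T_n^{-1/2}\sigma\lambda\bigl(\varrho h_1+\orho(h_2+h_3)\bigr),&\kappa_n&:=\kappa+T_n^{-1/2}\sigma\orho h_3,\\
 \mu_n&:=\mu+T_n^{-1/2}\Bigl(\lambda h_1+\int z\varphi(z)\,m(\dd z)\Bigr),\quad&m_n&:=(1+T_n^{-1/2}\varphi)\,m .
\end{aligned}
\end{equation}
In the \emph{model with known jumps}, $\varphi=0$ and $\gamma$ is fixed. In the \emph{model with unknown jumps}, $\varphi$ is free, and \eqref{Bates} is imposed at the fixed parameter and at the alternatives. An estimator $\widetilde\bpsi_n$ is \emph{regular} if $T_n^{1/2}(\widetilde\bpsi_n-\bpsi_n)$ has the same limit law along all sequences \eqref{local} of the model.

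\begin{Thm}\label{efficiency}
Let $\widetilde\bpsi_n$ be a regular estimator based on $(Y_t,S_t)_{t\in[0,T_n]}$, which may use $\sigma$ and $\varrho$. In the model with known jumps, its limit law is the convolution of $\cN_3(\bzero,\bV)$ with a probability measure. In the model with unknown jumps, the same holds with $\cN_3(\bzero,\bV+s_m^2\be_3\be_3^\top)$. The estimators $\bpsi_n^\dagger$ and $\bpsi_n^*$ are regular in the respective models, and hence efficient.
\end{Thm}

In particular, if $m\ne0$ is unknown, no regular estimator of $\mu$ converges faster than $T_n^{1/2}$. The rate $T$ found in \cite[Theorem 5.3]{BBKP} for $\theta\kappa=\sigma^2/2$ is therefore lost in the model with unknown jumps.

\begin{proof}[Proof of Theorem \ref{efficiency}]
Write $T=T_n$, and let $\mu^L$ be the jump measure of $L$. For large $n$, define a measure on $\cF_T$ whose logarithmic density with respect to $\PP$ is
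\begin{equation}\label{LR}
 \frac{\bh^\top\bXi_T}{\sqrt T}-\frac{\bh^\top\langle\bXi\rangle_T\bh}{2T}
 +\int_0^T\!\!\int\log\Bigl(1+\frac{\varphi(z)}{\sqrt T}\Bigr)\mu^L(\dd t,\dd z)-\sqrt T\int\varphi\,\dd m .
\end{equation}
The last two terms define the usual change of intensity of a Poisson random measure on a set of finite intensity. They turn $m$ into $m_n$ and add $T^{-1/2}t\int z\varphi(z)\,m(\dd z)$ to the mean of $L_t$. By Girsanov's theorem, the first two terms add the drifts
\[
 T^{-1/2}h_1f_\infty(Y)\sqrt Y\qquad\text{and}\qquad T^{-1/2}\bigl((h_2+h_3)f_\infty(Y)-h_3\bigr)\sqrt Y
\]
to $U$ and $U^\perp$. This turns \eqref{model} into the same equation with the parameters \eqref{local}.

The continuous factor of the density has mean one. To see this, stop when $\bh^\top\langle\bXi\rangle\bh$ reaches a given level, and use uniqueness for the CIR equation. Under the stopped changed measure, the probability of stopping before $T$ is that for the CIR process with parameters $(a_n,\kappa_n)$. It tends to zero as the level grows, because the bracket is finite for that process. Indeed, if $\lambda>0$ then $a_n>\sigma^2/2$ for large $n$, and if $\lambda=0$ the bracket equals $h_3^2I_T$. The two factors of the density are independent, so \eqref{LR} defines a probability measure.

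Let $\|(\bh,\varphi)\|^2:=\bh^\top\bLam\bh+\int\varphi^2\,\dd m$. By \eqref{Xi} and a Taylor expansion, \eqref{LR} equals
\[
 \Sigma_n-\tfrac12\|(\bh,\varphi)\|^2+\oP(1),\qquad
 \Sigma_n:=\frac1{\sqrt T}\Bigl(\bh^\top\bXi_T+\int_0^T\!\!\int\varphi(z)\bigl(\mu^L(\dd t,\dd z)-\dd t\,m(\dd z)\bigr)\Bigr).
\]
The variable $\Sigma_n$ is linear in $(\bh,\varphi)$ and converges in law to $\cN(0,\|(\bh,\varphi)\|^2)$. From \eqref{local},
\begin{equation}\label{derivative}
 \sqrt T(\bpsi_n-\bpsi)\to\bD\bLam\bh+\be_3\int z\varphi(z)\,m(\dd z).
\end{equation}
In the model with unknown jumps, the admissible functions $\varphi$ are dense in $L^2(m)$. So the coordinates of \eqref{derivative} are represented by the rows of $\bD$, paired with the functions $0$, $0$ and $z\mapsto z$. Their Gram matrix is $\bV+s_m^2\be_3\be_3^\top$. In the model with known jumps it is $\bV$. Theorem \ref{convolution} gives both convolution statements.

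Finally, by \eqref{exp1} and \eqref{exp2}, the normalized error of $\bpsi_n^\dagger$, respectively $\bpsi_n^*$, is asymptotically normal jointly with $\Sigma_n$. Their asymptotic covariance is the right-hand side of \eqref{derivative}. Le Cam's third lemma then shows that these estimators are regular.
\end{proof}

\appendix
\bigskip
\noindent{\bfseries\Large Appendix}

\section{Limit theorems for continuous local martingales}

\begin{Thm}\label{mart}
Let $\boldsymbol M$ be a $k$-dimensional continuous local martingale starting from $\bzero$.
\begin{enumerate}
\item[\rm(i)] {\rm(\cite[Corollary VIII.3.24]{JS})} If $t^{-1}\langle\boldsymbol M\rangle_t$ converges in probability to a deterministic matrix $\bLam$, then $t^{-1/2}\boldsymbol M_t\distr\cN_k(\bzero,\bLam)$.
\item[\rm(ii)] {\rm(\cite[Theorem V.1.9]{RY})} If the coordinates of $\boldsymbol M$ are orthogonal and have a common bracket $A$ with $A_t\as\infty$, then $\boldsymbol M_t=\bw(A_t)$ for a $k$-dimensional standard Wiener process $\bw$.
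\end{enumerate}
\end{Thm}

\begin{Thm}[Strassen \cite{Str}]\label{Strassen}
Let $\bw$ be a $k$-dimensional standard Wiener process. Almost surely, the functions $s\mapsto\bw(us)/\sqrt{2u\log\log u}$, $u\ge3$, form a relatively compact subset of $C([0,1],\RR^k)$. Their set of limit points as $u\to\infty$ is the set $\cK_k$ of absolutely continuous $f$ with $f(0)=\bzero$ and $\int_0^1|f'(s)|^2\,\dd s\le1$.
\end{Thm}

\section{A version of the convolution theorem}

\begin{Thm}[{\cite[Theorem 3.11.2]{VW}}]\label{convolution}
Let $\PP_{n,h}$ be probability measures indexed by the elements $h$ of a linear subspace $\mathcal H$ of a Hilbert space. Suppose that, under $\PP_{n,0}$,
\[
 \log\frac{\dd\PP_{n,h}}{\dd\PP_{n,0}}=\Sigma_n(h)-\tfrac12\|h\|^2+\oP(1),\qquad\Sigma_n(h)\distr\cN(0,\|h\|^2),
\]
with $\Sigma_n$ linear. Let $\bpsi_n(h)\in\RR^k$ satisfy $r_n(\bpsi_n(h)-\bpsi_n(0))\to(\langle g_j,h\rangle)_{j=1}^k$, where $g_1,\dots,g_k$ lie in the closure of $\mathcal H$. If $\widetilde\bpsi_n$ are estimators such that $r_n(\widetilde\bpsi_n-\bpsi_n(h))$ has the same limit law under $\PP_{n,h}$ for every $h$, then this law is the convolution of $\cN_k(\bzero,(\langle g_i,g_j\rangle)_{i,j})$ with a probability measure.
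\end{Thm}

\section{A diagonal argument}

\begin{Lem}\label{diagonal}
Let $\zeta_{k,n}$ be random vectors such that, for every $K$,
\[
 \lim_{k\to\infty}\limsup_{n\to\infty}\,\sup_{\cP_K}\EE(|\zeta_{k,n}|\wedge1)=0 .
\]
Then there are integers $k_n\to\infty$, not depending on $K$ or on the parameters, with $\zeta_{k_n,n}=\ou(1)$.
\end{Lem}

\begin{proof}
Choose strictly increasing sequences $k(K)$ and $n(K)$ such that $\sup_{\cP_K}\EE(|\zeta_{k(K),n}|\wedge1)\le1/K$ for all $n\ge n(K)$. Put $k_n:=k(K)$ for $n(K)\le n<n(K+1)$. The claim follows because the sets $\cP_K$ increase with $K$.
\end{proof}

\end{document}
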